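\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\es}{\epsilon^\star}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Assumptions That Make\\ Differential Privacy Estimable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who can only sample from a mechanism cannot, in general, estimate its privacy parameter. Gorla et al.\ gave an estimator for Lipschitz densities and asked which other assumptions suffice. We answer this question for convex assumptions, that is, those preserved by mixing mechanisms. The answer covers pure and R\'enyi differential privacy, local and central, under an information bound that is automatic for finite domains and for bounded densities.

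First, a closed convex assumption admits an estimator if and only if it admits a histogram estimator. For pure privacy and assumptions on the individual output distributions, this happens exactly when the densities are bounded below and Lipschitz in some totally bounded pseudometric. Second, we determine the sample complexity up to a polynomial by two parameters: how well a change in privacy can be concealed, and how many different attacks are needed to expose all leaks. The second parameter is an obstruction even though the estimator is never asked for an attack. Finally, with no assumption at all, every sound $n$-sample audit of a pair of inputs can be turned into an explicit attack using $O(n^2\log n)$ samples. This is optimal up to the logarithm.
\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} requires a randomized mechanism to have similar output distributions on adjacent inputs. In the central model the inputs are databases that differ in one record. In the local model (LDP) they are any two values that a user may hold. Similarity is measured by the largest likelihood ratio in pure DP, and by a R\'enyi divergence in R\'enyi DP \cite{Mironov}. In each case one number, which we write $\es$, summarizes the protection offered.

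Users seldom have the code of the mechanism, so they would like to measure $\es$ by running it. Gorla, Jalouzot, Granese, Palamidessi and Piantanida \cite{GJGPP} studied this black-box problem. They proved that no estimator works for all mechanisms, since a leak can be hidden in a rare output. They also proposed a histogram estimator for Lipschitz densities on an interval. They concluded that some form of smoothness seems to be needed, and asked which other assumptions allow guarantees, particularly for discrete distributions.

This leaves three questions. Which assumptions make $\es$ estimable? How many samples does a given assumption cost? And what can a user still establish when the provider may have lied about the assumption?

\subsection{Our contribution}
We regard an assumption as a set $\M$ of mechanisms. It is \emph{convex} if a random choice between two mechanisms in $\M$ is again in $\M$. Lipschitz, H\"older and Sobolev bounds, monotonicity, bounds on probabilities, and the promise that a known noise is added last are all convex. We obtain the following results.
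\begin{itemize}
\item \emph{When estimation is possible} (Section~\ref{sec:when}). For closed convex assumptions of finite information radius, histogram estimators can do whatever adaptive estimators with unbounded sample size can do (Theorem~\ref{thm:hist}). For pure DP, the Lipschitz condition of \cite{GJGPP} is necessary as well as sufficient, up to the choice of the metric and of the reference measure (Theorem~\ref{thm:lip}).

\item \emph{What it costs} (Section~\ref{sec:cost}). This is our main result. We define the \emph{concealment} $v$ and the \emph{attack dimension} $d$ of an assumption, with no reference to algorithms. For every convex assumption with $k$ inputs, information radius $\kappa$ and $\es\le\epsilon_{\max}$, the number $n(\gamma)$ of adaptive samples needed for precision $\gamma$ satisfies
\begin{equation}\label{eq:main}
c\max\Big\{v(2\gamma),\frac{\sqrt{d(2\gamma)}}{k\kappa}\Big\}\le n(\gamma)\le C\,v(\gamma/2)\Big(d(\gamma/2)+\log\big(2+\tfrac{\epsilon_{\max}}\gamma\big)\Big),
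\end{equation}
where $c,C>0$ are universal (Theorems~\ref{thm:lower} and~\ref{thm:upper}). So there are only two obstructions to estimation, of which the one in \cite{GJGPP} is the first. The square root is optimal. For local assumptions of the kind used in \cite{GJGPP}, the dependence on $k$ is logarithmic.

\item \emph{What remains without assumptions} (Section~\ref{sec:free}). Any audit of a pair of inputs that rarely accuses a private mechanism can be replaced by one that trains a classifier and inspects its histogram. The overhead is quadratic up to a logarithm, for every mechanism and every privacy notion preserved by post-processing (Theorem~\ref{thm:free}).
\end{itemize}
Section~\ref{sec:prel} gives the definitions and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

\subsection{Related work}
Lower bounds for testing DP appear in \cite{GM18}. Black-box estimators have been designed for specific assumptions, such as a bounded alphabet \cite{LO19} or regular densities \cite{AKD22,GJGPP,KAD24}, and by training classifiers or variational critics \cite{Sniper,Eureka,KVA26,Kos26}. The closest work on privacy is by Shi, Wang and Ma \cite{SWM26}. They assume that the optimal rejection regions lie in a given family, and tie testability of trade-off functions to its VC dimension. We start from an arbitrary convex assumption and prove that a small family of attacks must exist whenever an estimator does.

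In statistics, consistent estimability was related to weak continuity by Le Cam and Schwartz \cite{LS60}, whose idea underlies one implication of Theorem~\ref{thm:hist}. Donoho and Liu \cite{DL91} showed that a Hellinger modulus governs \emph{linear} functionals on convex classes. Juditsky and Nemirovski \cite{JN18} extended this, with a loss logarithmic in $N$, to functionals whose level sets are unions of $N$ convex sets. Theorem~\ref{thm:lower} is a converse: an approximate form of that structure is necessary.

Our $v$ is a version of the decision-estimation coefficient \cite{FKQR21}, and $e^d$ is a fractional covering number in the sense of Chen et al.\ \cite{Chen24}. The upper bound in \eqref{eq:main} adapts these ideas and the argument of Russo and Van Roy \cite{RVR16}. The covering lower bound of \cite{Chen24} counts the possible \emph{outputs} of the algorithm. An estimator outputs a single number, so that bound says nothing about $d$; this is the step that needs a new argument. Square-root relations between testing and learning were known for several specific models \cite{GP24} and for orthosymmetric Gaussian sequence models \cite{JP25}.

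Finally, combining a hybrid argument with boosting is a known scheme in pseudorandomness and in learning from refutation \cite{TTV09,Vad17,KL18}. It yields partitions that capture what a multi-sample test can see \cite{MPV25,DT25}; see also \cite{BY19}. We use the same scheme. Our contribution to it is a variance bound for the hybrid (Lemma~\ref{lem:hybrid}) and a resampling test that replaces calibration, which together give the optimal exponents. The arcsine weighting in the lemma is borrowed from Tardos \cite{Tardos}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notions of privacy}
The input set $\X$ is finite or countable, and the output space $\Z$ is standard Borel. A mechanism $K$ assigns a distribution $K_x$ on $\Z$ to each $x\in\X$. We write $P(f)=\int f\,dP$ and $H^2(p,q)=1-\int\sqrt{pq}$, and recall that $\TV^2\le 2H^2\le\KL$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants.

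Fix an order $\alpha\in(1,\infty]$ and a nonempty adjacency relation $\approx$ on $\X$. The privacy parameter is
\[
\es(K)=\sup_{x\approx x'}D_\alpha(K_x\|K_{x'}),
\]
where $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$ and $D_\infty(p\|q)=\log\sup_S p(S)/q(S)$. Pure DP is the case $\alpha=\infty$. The notion is \emph{local} if all pairs are adjacent. A \emph{fixed pair} is the case of two inputs and one ordered pair.

The \emph{setwise topology} is the weakest one in which $K\mapsto K_x(f)$ is continuous for every $x$ and every bounded measurable $f$. We use the following facts from \cite{vEH14}. The divergence $D_\alpha$ is at least $\KL$, does not increase under post-processing, and is the supremum of its values on finite partitions. It is jointly quasi-convex and setwise lower semicontinuous. In particular, each set $\{\es\le a\}$ is convex and setwise closed.

\subsection{Assumptions and estimators}
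An assumption $\M$ is \emph{closed} if it is closed under convergence in total variation at every input. It has \emph{finite information radius} if there is a mechanism $R$ with $\sup_{K\in\M}\KL(K_x\|R_x)<\infty$ for every $x$. It has \emph{radius $\kappa$}, where $\kappa\ge1$, if all these suprema are at most $\kappa$.

For finite $\Z$ one can always take $\kappa=\max\{1,\log|\Z|\}$. The Lipschitz class of \cite{GJGPP} is closed and convex, with radius $1$. Restricting it to rational inputs does not change $\es$.

An \emph{estimator} is a randomized procedure that repeatedly chooses an input $x$, receives an independent sample from $K_x$, and eventually outputs a number. Its choices may depend on earlier answers, and it must terminate almost surely on every $K\in\M$. It has \emph{precision $\gamma$} if, for every $K\in\M$, its output is within $\gamma$ of $\es(K)$ with probability at least $2/3$. Taking medians gives any higher confidence.

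\subsection{Attacks}
Let $\X$ be finite. For a family $w=(w_x)_{x\in\X}$ of bounded measurable functions, put $\ip wK=\sum_xK_x(w_x)$.

\begin{definition}
An \emph{attack at level $a$} is a family $w$ such that $\ip wL\le0$ for every mechanism $L$ with $\es(L)\le a$, whether or not $L\in\M$. It \emph{succeeds} on $K$ if $\ip wK>0$.
\end{definition}

For pure DP, the basic example is $\ip wK=K_x(S)-e^aK_{x'}(S)$ with $x\approx x'$.

\begin{lemma}\label{lem:attack}
One attack at level $a$ succeeds on all of $K^1,\dots,K^m$ if and only if every mixture of them has $\es>a$.
\end{lemma}

\subsection{A hybrid argument with small variance}
The usual hybrid argument turns a test on $N$ samples into a bounded one-sample statistic with advantage of order $1/N$. The next lemma also makes its variance of order $1/N$. We call $s$ \emph{arcsine distributed} if $s=\sin^2\varphi$ with $\varphi$ uniform on $[0,\pi/2]$.

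\begin{lemma}\label{lem:hybrid}
Let $T:\Omega_1\times\dots\times\Omega_N\to[0,1]$ be measurable and let $Q=\bigotimes_iQ_i$. Given $s\in[0,1]$ and a point $W=(W_1,\dots,W_N)$, take independent $V_i\sim s\delta_{W_i}+(1-s)Q_i$ and put
\[
t_i(y)=\E\,T(V_1,\dots,V_{i-1},y,V_{i+1},\dots,V_N),\qquad
u_i=\pi\sqrt{s(1-s)}\,\big(t_i-Q_i(t_i)\big).
\]
Then $u_i$ does not depend on $W_i$, $|u_i|\le\pi/2$, $Q_i(u_i)=0$, and
\begin{equation}\label{eq:var}
\sum_i\big(u_i(W_i)^2+Q_i(u_i^2)\big)\le\pi^2/4<5/2 .
\end{equation}
If $W\sim P=\bigotimes_iP_i$ and $s$ is independent and arcsine distributed, then
\begin{equation}\label{eq:mean}
\E\sum_iP_i(u_i)=P(T)-Q(T).
\end{equation}
\end{lemma}

\section{On the existence of estimators}\label{sec:when}

\subsection{Histograms are enough}
A \emph{histogram estimator} fixes a finite set $\X_0\subseteq\X$, a finite partition $\Pi$ of $\Z$, a number $\beta>0$ and a sample size. It computes the empirical frequencies $\hat K_x(B)$ for $x\in\X_0$ and $B\in\Pi$, and returns
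\[
\phi_\beta(\hat K)=\max_{x\approx x'\text{ in }\X_0}\ \frac1{\alpha-1}\log\sum_{B\in\Pi}\frac{\hat K_x(B)^\alpha}{(\hat K_{x'}(B)+\beta)^{\alpha-1}} .
\]
For $\alpha=\infty$ it returns the largest value of $\log\big(\hat K_x(B)/(\hat K_{x'}(B)+\beta)\big)$. This is the estimator of \cite{GJGPP} with arbitrary cells and with $\beta$ added to handle empty ones.

\begin{theorem}[Characterization]\label{thm:hist}
Let $\M$ be closed and convex, with finite information radius, and let $\es$ be finite on $\M$. The following are equivalent.
\begin{enumerate}
\item For every $\gamma>0$, some estimator has precision $\gamma$.
\item $\es$ is setwise continuous on $\M$.
\item For every $\gamma>0$, some histogram estimator has precision $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
The behavior of an estimator depends continuously on the mechanism, and convexity makes $\M$ compact. The parameters of finer and finer histograms increase to $\es$. If $\es$ is continuous, Dini's argument makes the convergence uniform.
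\end{proof}

For example, consider a fixed pair of densities on $[0,1]$ with values in $[1/2,2]$. No order $\alpha$ is estimable, because $1+\frac12\operatorname{sgn}\sin(2\pi jz)$ tends setwise to the uniform density. So excluding rare outputs is not enough. If the densities are also non-increasing, the class is compact in $L^1$ and every finite order becomes estimable. Pure DP does not, because of narrow spikes at $0$.

\subsection{Lipschitzness is necessary}
Suppose now that the assumption only says that each output distribution belongs to a set $\mathcal P$. No condition on the radius is needed in this case.

\begin{theorem}[Necessity of Lipschitzness]\label{thm:lip}
Let $\mathcal P$ be a nonempty convex set of distributions, closed in total variation. The following are equivalent.
\begin{enumerate}
\item $D_\infty(p\|q)$ is finite on $\mathcal P\times\mathcal P$ and can be estimated there with every precision.
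\item There are a probability measure $\mu$, a number $\tau>0$ and a measurable, totally bounded pseudometric $\rho$ on $\Z$ such that every $p\in\mathcal P$ has a $\mu$-density that is at least $\tau$ and $1$-Lipschitz for $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
The symmetrized $D_\infty$ is the uniform distance between log-densities. By Theorem~\ref{thm:hist}, these form a compact set in that distance, and such a set is equicontinuous for a suitable pseudometric.
\end{proof}

For countable $\Z$ the condition has a simple meaning. For each $\gamma$, the outputs must split into finitely many groups within which the relative probabilities are known in advance up to a factor $e^{\gamma}$. Each group that can occur must also have probability bounded below.

\section{On the number of samples}\label{sec:cost}
In this section $|\X|=k$ is finite, and $\M$ is convex, has radius $\kappa$, and satisfies $\es\le\epsilon_{\max}$. It need not be closed. Let $n(\gamma)$ be the least $n\ge1$ such that some estimator with at most $n$ samples has precision $\gamma$. A \emph{prior} is a finitely supported distribution on mechanisms, and $\inf\emptyset=\infty$.

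\begin{definition}
The \emph{concealment} $v(\gamma)$ is the infimum of all $v\ge1$ with the following property. For each $L\in\M$ there is a distribution $\nu_L$ on $\X$ such that
\[
\E_{x\sim\nu_L}H^2(K_x,L_x)\ge1/v\quad\text{for all }K\in\M\text{ with }|\es(K)-\es(L)|>\gamma .
\]
\end{definition}

\begin{definition}
The \emph{attack dimension} $d(\gamma)$ is the infimum of all $d\ge0$ with the following property. For every $a\in\mathbb R$ and every prior on $\{K\in\M:\es(K)>a+\gamma\}$, some attack at level $a$ succeeds with prior probability at least $e^{-d}$.
\end{definition}

Thus $v$ is large when privacy can change while the outputs barely do, and $d$ is large when different leaks require different attacks.

We say that $\M$ is \emph{closed under interpolation} if, for all $x\ne x'$, there is a map $t:\X\to[0,1]$ attaining both $0$ and $1$ such that
\[
K\in\M\ \Longrightarrow\ \big(y\mapsto t(y)K_x+(1-t(y))K_{x'}\big)\in\M .
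\]
This holds when $\M$ requires all outputs to lie in one convex set. It still holds if we add a Lipschitz condition in the input, as in \cite{GJGPP}: take $t(y)=\min\{1,\operatorname{dist}(y,x')/\operatorname{dist}(x,x')\}$.

\subsection{Impossibility result}
\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\gamma>0$:
\begin{enumerate}
\item $v(2\gamma)\le432\,n(\gamma)$;
\item $d(2\gamma)\le C\,(k\kappa\,n(\gamma))^2$;
\item if the notion is local and $\M$ is closed under interpolation, then $d(2\gamma)\le2\log k+C\,(\kappa\,n(\gamma))^2$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The first bound is a two-point argument. For the second, we maintain a private mechanism $L$ that tries to imitate a leaky $K$. Convexity keeps $L$ within the closure of $\M$, so the estimator distinguishes the two. Lemma~\ref{lem:hybrid} turns this into a direction in which $K$ exceeds $L$. After $O(k\kappa n)$ steps, the sum of the directions separates $K$ from all private members of $\M$. The process reads $O(k\kappa n^2)$ samples per input. Hence it still works, with probability $e^{-O(k\kappa n)^2}$, if the samples come from $R$ instead of $K$.
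\end{proof}

\subsection{Estimating $\es$}
\begin{theorem}[Upper bound]\label{thm:upper}
For every $\gamma>0$,
\[
n(2\gamma)\le C\,v(\gamma)\big(d(\gamma)+\log(2+\epsilon_{\max}/\gamma)\big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Given a prior, label each mechanism by its rounded parameter and by an attack that succeeds on it. The label has small entropy. As long as the parameter of the posterior mean is wrong, a well-chosen sample reveals about $1/v$ nats about the label. A minimax argument removes the prior.
\end{proof}

These two theorems give \eqref{eq:main}. They also show that the bound of Theorem~\ref{thm:upper} is at most cubic in $n(\gamma/2)$, up to factors depending on $k$, $\kappa$ and $\log(2+\epsilon_{\max}/\gamma)$. Under part 3 of Theorem~\ref{thm:lower}, with finite $\Z$, the dependence on the domains is polynomial in the bit lengths of one input and one output.

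For pure DP on finite domains, one of the at most $k^2|\Z|$ attacks $K_x(z)-e^aK_{x'}(z)$ succeeds whenever $\es(K)>a$. So $d\le\log(k^2|\Z|)$, and the answer is tight up to a logarithm and the change of precision.

\begin{corollary}\label{cor:discrete}
For pure DP, local or central, and every convex assumption on finite domains with $\es\le\epsilon_{\max}$,
\[
c\,v(2\gamma)\le n(\gamma)\le C\,v(\gamma/2)\log\big(k|\Z|(2+\epsilon_{\max}/\gamma)\big).
\]
\end{corollary}

\begin{remark}
The proof of \eqref{eq:main} uses only that $\es\ge0$ and that the sets $\{\es\le a\}$ are convex and setwise closed. So \eqref{eq:main} also holds for either parameter of $(\epsilon,\delta)$-DP with the other fixed, for concentrated DP, and for Gaussian DP.
\end{remark}

\subsection{On the tightness of the lower bound}
The attack dimension is a separate obstruction, even for pure DP, and its exponent in \eqref{eq:main} cannot be improved.

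\begin{proposition}\label{prop:sqrt}
Fix $\gamma\le1/8$. For every $m\ge2$ there is a convex assumption for pure DP on a fixed pair, with $\kappa=1$, such that $v(\gamma)\le16/\gamma^2$, $d(2\gamma)=\Theta(m)$ and $n(\gamma)=\Theta(\sqrt m)$. There is also one with $m+2$ inputs, $\kappa=1$, $d(2\gamma)\ge m/8$ and $n(\gamma)=O(1)$.
\end{proposition}

The second example shows that part 2 of Theorem~\ref{thm:lower} needs a polynomial dependence on $k$.

\section{On untrusted assumptions}\label{sec:free}
As noted in \cite{GJGPP}, a provider can lie about the assumption too. The user can then no longer confirm privacy, but may still refute it. In practice this is usually done by training a classifier and measuring it on fresh samples \cite{Sniper,Eureka,Kos26}. We show that no other method can save much more than a square root.

Fix two inputs and write $K=(p,q)$. A \emph{claim} is any property of pairs of distributions that is preserved by post-processing, such as $D_\alpha(p\|q)\le a$. An \emph{audit} draws at most $n\ge2$ samples and may raise an alarm; let $F(K)$ be the probability that it does. It is \emph{$\beta$-sound} if $F\le\beta$ on all pairs on $\Z$ that satisfy the claim. A \emph{classifier} $\Pi$ is a randomized map from $\Z$ to a finite set of classes. We write $K_\Pi$ for the resulting pair of histograms.

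\begin{theorem}[From audits to attacks]\label{thm:free}
Fix $\zeta\in(0,1/2)$. There is an algorithm that, given an audit as a subroutine, draws $O_\zeta(n^2\log n)$ samples and outputs a classifier $\Pi$ with $O_\zeta(n)$ classes. For every pair $K$ and every claim for which the audit is $\beta$-sound,
\[
\Pr(K_\Pi\text{ violates the claim})\ge F(K)-\beta-5\zeta .
\]
Training and evaluating $\Pi$ take polynomially many runs of the audit and operations on reals.
\end{theorem}
\begin{proof}[Proof sketch]
We maintain a score $h(z)$ that predicts which input produced $z$, and divide the outputs into quantile classes of $h$. Resampling each output within its class is a post-processing of $K_\Pi$. If the audit does not notice the resampling, its alarm is evidence against $K_\Pi$. If it does notice, then $h$ is wrong, because resampling would be nearly invisible if $h$ were the true posterior. Lemma~\ref{lem:hybrid} then lowers the logarithmic loss of $h$ by $\Omega(1/n)$. This can happen only $O(n)$ times.
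\end{proof}

The violation can also be checked on fresh samples without running the original audit again.

\begin{corollary}\label{cor:free}
For every $0.1$-sound audit there is a $0.1$-sound audit with $O(n^2\log n)$ samples that trains a classifier and then decides from fresh histograms alone. It raises an alarm with probability at least $3/4$ whenever $F(K)\ge0.9$.
\end{corollary}

\begin{proposition}[Optimality]\label{prop:quad}
Let the claim be $D_\alpha(p\|q)\le1/2$ with $1<\alpha<\infty$, or $(\epsilon,\delta)$-DP with $\delta>0$ and $\epsilon+\delta\le1/2$. For arbitrarily large $n$ there are a $0.1$-sound audit and a family of pairs with $F(K)\ge0.9$ for which the following holds. Any algorithm that, on each pair of the family, finds with probability at least $1/2$ a classifier with $O(n)$ classes whose histograms violate the claim needs $\Omega(n^2)$ samples.
\end{proposition}

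\section{Conclusion and Future work}\label{sec:concl}
For convex assumptions, we have determined when the privacy parameter can be estimated in a black box and, up to a polynomial, at what cost. The only obstructions are leaks that barely affect the outputs and leaks that require too many different attacks.

Several problems remain. Our characterization does not cover non-convex assumptions, and the estimator of Theorem~\ref{thm:upper} is not claimed to be computationally efficient. It would be useful to narrow the gap in \eqref{eq:main}. Theorem~\ref{thm:free} concerns a fixed pair, and we do not know its analogue for audits that choose adaptively among many inputs. We also have not shown that its quadratic overhead is needed for pure DP.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
A common attack succeeds on every mixture by linearity, so every mixture has $\es>a$.

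Conversely, work in the space of $\X$-tuples of finite signed measures, with the topology generated by the maps $\ip w\cdot$. The mixtures form a compact convex set, disjoint from the closed convex set $\{\es\le a\}$. The Hahn--Banach theorem strictly separates the two by some $\ip w\cdot$. Adding a constant to one $w_x$ moves the threshold to $0$. If $\{\es\le a\}$ is empty, take $w\equiv1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
The first three properties are immediate. Put $\bar t_i=t_i-Q_i(t_i)$. For fixed $s$ and $W$ we have $t_i(V_i)=\E[T(V)\mid V_i]$. After centering, these are the projections of $T(V)$ on mutually orthogonal subspaces. By Bessel's inequality,
\[
\sum_i\operatorname{Var}\bar t_i(V_i)\le\operatorname{Var}T(V)\le1/4 .
\]
Moreover,
\[
\operatorname{Var}\bar t_i(V_i)=s(1-s)\bar t_i(W_i)^2+(1-s)Q_i(\bar t_i^{\,2})\ge s(1-s)\big(\bar t_i(W_i)^2+Q_i(\bar t_i^{\,2})\big).
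\]
This gives \eqref{eq:var}.

Let $f(s)$ be the mean of $T$ under $\bigotimes_i(sP_i+(1-s)Q_i)$. By the product rule, $f'(s)=\E_W\sum_iP_i(\bar t_i)$. Hence
\[
P(T)-Q(T)=\int_0^{\pi/2}2\sin\varphi\cos\varphi\,f'(\sin^2\varphi)\,d\varphi=\E\big[\pi\sqrt{s(1-s)}\,f'(s)\big],
\]
which is \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
We first show that $\M$ is setwise compact. For each $x$, the bound on $\KL$ makes the densities $dK_x/dR_x$ uniformly integrable. By the Dunford--Pettis theorem they are relatively weakly compact in $L^1(R_x)$. The set $\M$ is closed and convex in $\prod_xL^1(R_x)$, hence weakly closed. The weak topology of this product is the setwise topology, so Tychonoff's theorem gives compactness.

$1\Rightarrow2$. Fix $L\in\M$ and an estimator of precision $\gamma$. For a finite $\X_1\subseteq\X$ and an integer $t$, let $E$ be the event that the estimator stops after at most $t$ samples, all from inputs in $\X_1$, with an output within $\gamma$ of $\es(L)$. Almost sure termination lets us choose $\X_1$ and $t$ with $\Pr_L(E)>1/2$.

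We can write $\Pr_K(E)=K^{(t)}(f)$, where $K^{(t)}=\bigotimes_{x\in\X_1}K_x^{\otimes t}$ and $0\le f\le1$. Approximate $f$ in $L^1(R^{(t)})$ by $[0,1]$-valued finite combinations $f_j$ of indicators of rectangles. The measures $K^{(t)}$ have bounded divergence from $R^{(t)}$, so their densities are uniformly integrable. Therefore $K^{(t)}(f_j)\to K^{(t)}(f)$ uniformly on $\M$.

Each $K^{(t)}(f_j)$ is a polynomial in finitely many probabilities $K_x(B)$. So $\Pr_K(E)$ is continuous in $K$, and exceeds $1/3$ on a neighborhood of $L$. For $K$ in that neighborhood, $E$ intersects the event that the output is within $\gamma$ of $\es(K)$. Thus $|\es(K)-\es(L)|\le2\gamma$.

$2\Rightarrow3$. Let $\epsilon_{\X_0,\Pi}(K)$ be the parameter of $K$ restricted to $\X_0$ and quantized by $\Pi$, where $\X_0$ contains an adjacent pair. These functions are lower semicontinuous, increase under enlargement and refinement, and have supremum $\es$. So the sets $\{\epsilon_{\X_0,\Pi}>\es-\gamma/2\}$ form a directed open cover of $\M$. By compactness one of them is all of $\M$.

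Fix this $\X_0$ and $\Pi$. The functions $\phi_\beta$ are continuous and increase to $\epsilon_{\X_0,\Pi}$ as $\beta\downarrow0$. The same argument gives a $\beta$ with $\es-\gamma/2<\phi_\beta\le\es$ on $\M$. Finally, $\phi_\beta$ is uniformly continuous on a finite product of simplices. Hence a sample size independent of $K$ ensures $|\phi_\beta(\hat K)-\phi_\beta(K)|\le\gamma/2$ with probability $2/3$.

$3\Rightarrow1$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
$1\Rightarrow2$. Fix $\mu\in\mathcal P$ and identify distributions with their $\mu$-densities. Suppose that there were $p_i\in\mathcal P$ with $D_\infty(p_i\|\mu)\ge i$ for all $i\ge1$. Then $p=\sum_i2^{-i}p_i$ would lie in $\mathcal P$ and have $D_\infty(p\|\mu)\ge i(1-\log2)$ for all $i$, a contradiction. So the densities are uniformly bounded, and the information radius is finite.

By Theorem~\ref{thm:hist} and its proof, $\mathcal P$ is setwise compact and $D_\infty$ is continuous on $\mathcal P\times\mathcal P$. Since
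\[
\|\log p-\log q\|_{L^\infty(\mu)}=\max\{D_\infty(p\|q),D_\infty(q\|p)\},
\]
the map $p\mapsto\log p$ is continuous into $L^\infty(\mu)$. Its image is therefore compact. So the densities lie in $[\tau,1/\tau]$ for some $\tau>0$, and $\mathcal P$ is compact in $L^\infty(\mu)$.

Take a dense sequence $(p_i)$. Outside one null set we have $\tau\le p_i\le1/\tau$ and $|p_i-p_j|\le\|p_i-p_j\|_{L^\infty}$ for all $i,j$. On that null set, redefine every $p_i$ to equal its value at one fixed point outside it. Uniform limits now give versions of all the densities, and these form a compact set in the supremum norm.

Put $\rho(z,z')=\sup_i|p_i(z)-p_i(z')|$. Every density is $1$-Lipschitz for $\rho$. Given $\eta>0$, take a finite $\eta$-net of densities and round their values to multiples of $\eta$. This divides $\Z$ into finitely many sets of diameter at most $3\eta$, so $\rho$ is totally bounded.

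$2\Rightarrow1$. Divide $\Z$ into finitely many measurable cells of diameter at most $\tau\gamma/4$, and ignore the $\mu$-null ones. Each log-density varies by at most $\gamma/4$ on a cell. So $\max_B\log(p(B)/q(B))$ is within $\gamma/2$ of $D_\infty(p\|q)$. Every cell has probability at least $\tau\mu(B)>0$. Hence empirical frequencies estimate this maximum within $\gamma/2$, with a sample size independent of $p$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an estimator of precision $\gamma$ that draws exactly $n=n(\gamma)<\infty$ samples.

\emph{Part 1.} Given $L\in\M$, let $\nu_L$ be the law of the input used at a uniformly random step of a run on $L$. Let $K\in\M$ satisfy $|\es(K)-\es(L)|>2\gamma$. Put $\eta(x)=H^2(K_x,L_x)$ and $\sigma=n\,\E_{\nu_L}\eta$.

Abort the estimator just before any step that would make the sum of $\eta$ over its queries exceed $1/72$. By Markov's inequality, this happens on $L$ with probability at most $72\sigma$. For fixed coins, if the remaining budget is $b$, the Hellinger affinity between the remaining transcripts under $K$ and $L$ is at least $1-b$. This follows by backward induction from $(1-\eta)(1-(b-\eta))\ge1-b$. So the two transcript laws are within total variation $\sqrt{2/72}=1/6$.

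Consider the event that the run is not aborted and its output is within $\gamma$ of $\es(L)$. Its probability is at least $2/3-72\sigma$ on $L$ and at most $1/3$ on $K$. Hence $\sigma\ge1/432$.

\emph{Part 2.} Fix $a$ and a prior on $\{K\in\M:\es(K)>a+2\gamma\}$. Let $\mathcal C$ be the closure in total variation of $\{L\in\M:\es(L)\le a\}$. If $\mathcal C$ is empty, Lemma~\ref{lem:attack} gives one attack for the whole prior. So assume it is not.

Write $\KL(K\|L)=\sum_x\KL(K_x\|L_x)$ and $m=\lceil k\kappa\rceil$. We have $\KL(\cdot\|R)\le m$ on $\M$, and also on $\mathcal C$ by lower semicontinuity.

Run the estimator on an array $W=(W_{x,i})_{x\in\X,\,i\le n}$, answering its $i$-th query to $x$ by $W_{x,i}$. Let $T(W)$ be the probability that its output exceeds $a+\gamma$. The mean of $T$ is at least $2/3$ when the array is drawn from a mechanism in the support of the prior. It is at most $1/3$ when the array is drawn from a member of $\mathcal C$.

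\emph{A potential function.} For a bounded family $G=(G_x)$, let
\[
\Psi(G)=\sup_{L\in\mathcal C}\big\{\ip GL-\KL(L\|R)\big\}.
\]
Up to a constant, the expression in braces is $-\KL(L\|R^G)$, where $R^G_x\propto e^{G_x}R_x$. We use Csisz\'ar's projection theorem \cite[Theorems 2.1 and 2.2]{Csi75}. It says that, on a convex set closed in total variation on which $\KL(\cdot\|Q)$ is not identically infinite, this function has a minimizer $P^*$, and that $\KL(P\|Q)\ge\KL(P\|P^*)+\KL(P^*\|Q)$ for all $P$ in the set.

Apply it to the joint laws of a uniform input and its output. We get a maximizer $L^G\in\mathcal C$ with
\begin{equation}\label{eq:pyth}
\ip GL-\KL(L\|R)\le\Psi(G)-\KL(L\|L^G)\qquad(L\in\mathcal C).
\end{equation}
Suppose that $|f_x|\le1$ and $L^G_x(f_x)=0$ for all $x$. The variational formula for $\KL$ and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
\[
\ip fL-\KL(L\|L^G)\le\sum_x\log L^G_x(e^{f_x})\le\sum_xL_x^G(f_x^2).
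\]
Together with \eqref{eq:pyth}, this yields
\begin{equation}\label{eq:smooth}
\Psi(G+f)\le\Psi(G)+\sum_xL^G_x(f_x^2).
\end{equation}

\emph{The process.} Set $G^0=0$ and $J=720mn$. At step $j=0,\dots,J-1$, take a fresh array $W$ and a fresh arcsine variable $s$. Apply Lemma~\ref{lem:hybrid} to $T$ with $Q_{x,i}=L_x^{G^j}$, and put
\[
g^j_x=\frac1n\sum_{i=1}^nu_{x,i},\qquad G^{j+1}=G^j+g^j/30 .
\]
This process is measurable. Indeed, adding two instances of \eqref{eq:pyth} gives $\KL(L^{G'}\|L^G)\le\ip{G-G'}{L^G-L^{G'}}$. By uniform integrability and Pinsker's inequality, $L^G$ depends continuously on $G$ in the $L^1(R)$ metric, on uniformly bounded sets.

\emph{Private mechanisms.} Whatever the arrays are, Jensen's inequality and \eqref{eq:var} give $\sum_xL_x^{G^j}((g_x^j)^2)\le5/(2n)$. Since $\Psi(0)\le0$, inequality \eqref{eq:smooth} gives $\Psi(G^J)\le J/(360n)=2m$. Therefore, for every outcome of the process,
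\begin{equation}\label{eq:null}
\ip{G^J}L\le3m\qquad(L\in\mathcal C).
\end{equation}

\emph{Leaky mechanisms.} Draw the arrays from a $K$ in the support of the prior. By \eqref{eq:mean}, the mean of $\ip{g^j}K$ given the past is at least $1/(3n)$. Also
\[
\ip{g^j}K^2\le\frac kn\sum_{x,i}K_x(u_{x,i}^2).
\]
Since $u_{x,i}$ does not depend on $W_{x,i}\sim K_x$, the conditional mean of $K_x(u_{x,i}^2)$ equals that of $u_{x,i}(W_{x,i})^2$. By \eqref{eq:var}, the conditional second moment of $\ip{g^j}K$ is at most $5k/(2n)$.

So $\ip{G^J}K$ is the sum of a drift of at least $J/(90n)=8m$ and a centered martingale of variance at most $Jk/(360n)\le2m^2$. By Chebyshev's inequality, the event $E_K=\{\ip{G^J}K\ge4m\}$ has $\Pr_K(E_K)\ge7/8$.

\emph{Removing the samples.} Now draw the arrays from $R$. The divergence between the two laws of the process is at most $Jn\,\KL(K\|R)\le720m^2n^2$. Data processing gives
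\[
\tfrac78\log\frac1{\Pr_R(E_K)}-\log2\le720m^2n^2,
\]
so $\Pr_R(E_K)\ge e^{-824m^2n^2}$. Under $R$, the law of $G^J$ does not depend on $K$. Averaging over the prior, we find one outcome $G$ for which the set $\{K:\ip GK\ge4m\}$ has prior mass at least $e^{-824m^2n^2}$.

Every mixture of mechanisms in this set belongs to $\M$ and, by \eqref{eq:null}, not to $\mathcal C$. So it has $\es>a$. Lemma~\ref{lem:attack} gives one attack that succeeds on the whole set.

\emph{Part 3.} We may assume $k\ge2$. Fix $a$ and a prior as before. For some $x\ne x'$, the parameter $\es(K)$ is attained on $\{x,x'\}$ with prior probability at least $1/k^2$. Condition the prior on this event.

The restriction of $\M$ to $\{x,x'\}$ is convex and has radius $\kappa$. One sample from the interpolated mechanism can be simulated with one sample from $K_x$ or $K_{x'}$. By quasi-convexity, and because $t$ attains $0$ and $1$, its parameter equals the local parameter of the restriction. So that parameter has an $n$-sample estimator of precision $\gamma$. Apply part 2 with two inputs, and extend the attack by zero.
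\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $v=2v(\gamma)$ and $d=d(\gamma)+1$ are finite. We first build an estimator for $K$ drawn from a given prior on $\M$.

\emph{Labels.} Let $j(K)=\lceil\es(K)/\gamma\rceil$. This takes at most $2+\epsilon_{\max}/\gamma$ values. Among the mechanisms with a given $j$, repeatedly choose an attack at level $(j-2)\gamma$ that succeeds on a fraction at least $e^{-d}$ of the remaining mass, and remove the mechanisms on which it succeeds. Let $i(K)$ be the step at which $K$ is removed.

We have $\E\,i(K)\le e^d$, and a positive integer variable with mean at most $e^d$ has entropy at most $d+1$. So the label $A=(j(K),i(K))$ has entropy at most
\[
h=\log(2+\epsilon_{\max}/\gamma)+d+1 .
\]
Any mixture of mechanisms with label $(j,i)$ has its parameter in $((j-2)\gamma,j\gamma]$. The lower bound comes from their common attack and the upper bound from quasi-convexity.

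\emph{The estimator.} Before step $t$, let $\bar K^t\in\M$ be the posterior mean of $K$. Let $\bar K^{t,A}\in\M$ be the posterior mean given also the label. Query an input $x_t$ drawn from $\nu_{\bar K^t}$. We need the defining property of this distribution only against the finitely many possible values of $\bar K^{t,A}$. So it can be chosen measurably, by solving a finite linear program.

Let $E_t$ be the event $|\es(\bar K^{t,A})-\es(\bar K^t)|>\gamma$. The information that step $t$ gives about $A$, conditionally on the past, is
\[
\E\,\KL\big(\bar K^{t,A}_{x_t}\,\big\|\,\bar K^t_{x_t}\big)\ge\frac2v\Pr(E_t).
\]
By the chain rule, $\sum_{t\le n}\Pr(E_t)\le vh/2$. Take $n=\lceil3vh/2\rceil$, choose $t\le n$ uniformly, and output $\gamma\lceil\es(\bar K^t)/\gamma\rceil$. Outside $E_t$ the output lies in $[(j-2)\gamma,(j+1)\gamma]$, while $\es(K)\in((j-1)\gamma,j\gamma]$. So the error exceeds $2\gamma$ with probability at most $1/3$.

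\emph{Removing the prior.} Consider all estimators with $n$ samples and outputs in the finite grid just used. Regard the output as a last choice $x_{n+1}$. Describe an estimator by the products $\chi_t(x_1,z_1,\dots,z_{t-1},x_t)$ of its first $t$ conditional choice probabilities. These are exactly the nonnegative functions with $\chi_0=1$ and $\sum_{x_t}\chi_t=\chi_{t-1}$.

Modulo null sets of the measures $R_{x_1}\otimes\dots\otimes R_{x_{t-1}}$, such families form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces. For each $K\in\M$, the error probability is an affine, weak-$*$ continuous function of $\chi$.

Take any $K^1,\dots,K^m\in\M$. The achievable vectors of error probabilities form a compact convex subset of $\mathbb R^m$. If it missed $(-\infty,1/3]^m$, a separating hyperplane would give a prior on which every estimator errs with probability above $1/3$. We have just excluded this. So the closed sets $\{\chi:\text{the error probability on }K\text{ is at most }1/3\}$ have the finite intersection property. By compactness they have a common point.
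\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
For $\theta\in[-1,1]^m$, define $K^\theta$ as follows. With probability $1/2$, on either input, it outputs a uniform index $i\le m$ and a sign $\sigma$ of mean $\theta_i$. Otherwise it outputs a point $y$ of the unit sphere of $\mathbb R^m$. This point is uniform on input $x_2$, and has density $1+\theta\cdot y/\sqrt m$ on input $x_1$.

The map $\theta\mapsto K^\theta$ is affine, so the class is convex. All densities relative to $K^0$ are at most $2$, so we may take $\kappa=1$. The parameter is $\es(K^\theta)=\log(1+\|\theta\|_2/\sqrt m)$. Moreover,
\[
H^2(K^\theta_{x_2},K^{\theta'}_{x_2})\ge\frac{\|\theta-\theta'\|_2^2}{16m}\ge\frac{(\es(K^\theta)-\es(K^{\theta'}))^2}{16},
\]
which gives the bound on $v$.

Take the uniform prior on $\{\pm1\}^m$ and $a=\log(3/2)$. Then $\es=\log2>a+2\gamma$. If one attack succeeds on a set $S$, Lemma~\ref{lem:attack} shows that the mean $\bar\theta$ of $S$ has $\|\bar\theta\|_2^2>m/4$. Subadditivity of entropy and Pinsker's inequality give $\log(2^m/|S|)\ge\|\bar\theta\|_2^2/2$. Hence $d(2\gamma)\ge m/8$.

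Given $t$ outputs of the form $(i,\sigma)$, average $m\sigma\sigma'\mathbf 1[i=i']$ over all pairs. This statistic has mean $\|\theta\|_2^2/m$ and variance $O(1/t+m/t^2)$. So $n(\gamma)=O(\gamma^{-4}+\gamma^{-2}\sqrt m)$. Part 2 of Theorem~\ref{thm:lower} gives the matching bounds on $n$ and $d$.

For the second example, add $m$ inputs that are adjacent to nothing, where input $i$ returns a sign of mean $\theta_i$. The lower bound on $d$ is unchanged. The product of two samples from one uniformly chosen new input has mean $\|\theta\|_2^2/m$. So $O(\gamma^{-4})$ samples suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
To break ties, attach to each output an independent uniform tag in $[0,1]$, which the audit ignores. A classifier is then a partition of the tagged space. Put $\mu=(p+q)/2$.

An \emph{example} of $K$ is a pair $(Z,Y)$, where $Y$ is a uniform bit, $Z\sim p$ if $Y=1$, and $Z\sim q$ otherwise. Call its law $P$. For a score $h$ with values in $(0,1)$, let $P_h$ be the law with $Z\sim\mu$ and $\Pr(Y=1\mid Z)=h(Z)$. Set
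\[
N=4n+\lceil4/\zeta\rceil,\quad r=\lceil4N/\zeta\rceil,\quad \ell=\lceil\log_2r\rceil,\quad\lambda=\zeta/10,\quad J=\lceil14N/\zeta^2\rceil .
\]
Define a test $T$ on $N$ examples. If each label occurs at least $n$ times, it runs the audit on these examples and returns $1$ on an alarm. In all other cases it returns $0$. On examples of any pair $K'$ its mean is $(1-\xi)F(K')$, where $\xi\le4/N\le\zeta$ by Chebyshev's inequality.

\emph{The algorithm.} Start with $h\equiv1/2$ and perform $J$ rounds of the following steps.
\begin{enumerate}
\item Draw $r\ell-1$ points from $\mu$ and sort them by $h$, breaking ties by tags. The points of ranks $\ell,2\ell,\dots,(r-1)\ell$ cut the space into a partition $\Pi$ with $r$ classes. Store the other $\ell-1$ points of each class in random order. Fix fresh coins for the audit.
\item Define a test $T'$ on $N$ examples. It replaces each output by the next unused stored point of its class, keeps the labels, and applies $T$. It returns $0$ if a class runs out of points. Put $S=(1+T-T')/2$.
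\item Draw $N$ examples $(Z_i,Y_i)$ from $P$, a uniform index $I\le N$ and an arcsine variable $s$. Draw $N$ independent label vectors $V$. In each of them, independently for every $i$, the label $V_i$ equals $Y_i$ with probability $s$ and is otherwise a fresh bit of mean $h(Z_i)$.
\item Let $S_V(z,y)$ be the value of $S$ on $(Z_i,V_i)_{i\le N}$ with the $I$-th example replaced by $(z,y)$. Let $g(z)$ be $\pi\sqrt{s(1-s)}$ times the average of $S_V(z,1)-S_V(z,0)$ over the $N$ vectors. Replace $h$ by $h+\lambda h(1-h)g$.
\end{enumerate}
Output the partition of a uniformly random round. The number of samples is at most $J(N+r\ell)=O_\zeta(n^2\log n)$. Store the classes of the training points when they are drawn. Then evaluating all the successive scores at a new point takes $O(JN)$ runs of the audit, so the total work is polynomial.

\emph{The partition.} Condition on the state at the start of a round. By the standard properties of order statistics, each class has mass $\mu(B)\sim\mathrm{Beta}(\ell,(r-1)\ell)$. Given the cut points, the stored points are independent, and those of class $B$ have law $\mu(\cdot\mid B)$. In particular,
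\[
\E\,\mu(B)^\ell=\prod_{i=0}^{\ell-1}\frac{\ell+i}{r\ell+i}\le(2/r)^\ell .
\]
So $N$ independent points from $\mu$ cause some class to run out with probability at most $r(2N/r)^\ell\le\zeta$. Also $\E\max_B\mu(B)\le2r^{1/\ell}/r\le\zeta/N$.

Let $K^\Pi$ be the post-processing of $K_\Pi$ that replaces a class $B$ by a draw from $\mu(\cdot\mid B)$. With unlimited stores, the replacement in step 2 would turn independent examples of $K$ into independent examples of $K^\Pi$. Therefore
\[
\E\big[P^N(T)-P^N(T')\big]\ge(1-\xi)\big(F(K)-\E F(K^\Pi)\big).
\]
It would likewise turn $P_h^N$ into $P_{\bar h}^N$, where $\bar h=\E_\mu[h\mid\Pi]$. The oscillations of $h$ on the classes sum to at most $1$. So $\TV(P_h,P_{\bar h})=\mu(|h-\bar h|)\le\max_B\mu(B)$. Adding the probability of running out, we get $\E[P_h^N(T)-P_h^N(T')]\le2\zeta$. Hence
\begin{equation}\label{eq:gap}
\Delta:=\E\big[P^N(S)-P_h^N(S)\big]\ge\tfrac12\big(F(K)-\E F(K^\Pi)-3\zeta\big).
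\end{equation}

\emph{The update.} Let $u(z,y)=g(z)(y-h(z))$. The function $g$ does not depend on $(Z_I,Y_I)$. So $\E P(u)=\E\,u(Z_I,Y_I)$, and likewise for $u^2$.

Condition on $S$ and on $Z_1,\dots,Z_N$, and apply Lemma~\ref{lem:hybrid} to $S$ as a function of the labels. Take $W_i=Y_i$, and let $Q_i$ be the law of a bit of mean $h(Z_i)$. The mean of $u(Z_I,Y_I)$ over the vectors $V$ is exactly $u_I(Y_I)$. Its variance over them is at most $\pi^2/(4N)$, since it averages $N$ independent terms bounded by $\pi/2$. By \eqref{eq:var} and \eqref{eq:mean},
\[
\E P(u)=\Delta/N,\qquad\E P(u^2)\le5/N .
\]

Write $h(1\mid z)=h(z)$ and $h(0\mid z)=1-h(z)$. The update multiplies $h(y\mid z)$ by $1+\lambda u(z,y)$. Since $|\lambda u|\le1/2$, the score stays in $(0,1)$ and $\log(1+\lambda u)\ge\lambda u-\lambda^2u^2$. So the loss $\E_P[-\log h(Y\mid Z)]$ decreases in expectation by at least $(\lambda\Delta-5\lambda^2)/N$.

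The loss starts at $\log2$ and is never negative. Summing over the rounds and using \eqref{eq:gap}, we find that the output partition satisfies
\begin{equation}\label{eq:final}
F(K)-\E F(K^\Pi)\le3\zeta+10\lambda+\frac{2N\log2}{\lambda J}\le5\zeta .
\end{equation}
If $K_\Pi$ satisfies the claim, so does $K^\Pi$, and then $F(K^\Pi)\le\beta$. Thus $\E F(K^\Pi)\le\beta+\Pr(K_\Pi\text{ violates the claim})$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take $\zeta=0.002$. On pairs, use the metric $\varrho=(H^2(p,p')+H^2(q,q'))^{1/2}$. It does not increase under post-processing, and $|F(K)-F(L)|\le\sqrt{2n}\,\varrho(K,L)$.

The empirical histograms $\hat K$ from $t$ fresh samples per input satisfy $\E\varrho(\hat K,K_\Pi)^2\le r/t$, because $H^2\le\chi^2/2$. With $t=O(rn)=O(n^2)$, we get $\varrho(\hat K,K_\Pi)\le0.03/\sqrt n$ with probability at least $0.9$. Raise an alarm if no pair of histograms that satisfies the claim is within $0.03/\sqrt n$ of $\hat K$. This audit is $0.1$-sound.

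Suppose that $F(K)\ge0.9$. By \eqref{eq:final} and Markov's inequality, $F(K^\Pi)\ge0.2$ with probability at least $0.86$. On this event, let $L$ be any pair of histograms that satisfies the claim. Apply to it the post-processing that maps $K_\Pi$ to $K^\Pi$. The result has alarm probability at most $0.1$, so $\varrho(K_\Pi,L)\ge0.1/\sqrt{2n}>0.07/\sqrt n$. Hence the new audit raises an alarm with probability at least $0.76$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Let $m$ be large, $\Z=\{1,\dots,m\}\times\{\pm1\}$ and $t=\lceil40\sqrt m\rceil$. The audit draws $t$ samples from each input and raises an alarm if the two lists have no common element. Thus $n=2t$.

\emph{Soundness.} Either claim implies $\TV(p,q)\le1/2$; for the R\'enyi claim this is Pinsker's inequality. Hence
\[
\sum_z\lfloor8m\min\{p(z),q(z)\}\rfloor\ge4m-2m=2m .
\]
By splitting outputs at random, we obtain $2m$ disjoint slots. Each lies inside one output and has probability $1/(8m)$ under both $p$ and $q$. A list hits a given slot with probability at least $t/(16m)$. So the number of slots hit by both lists has mean at least $t^2/(128m)\ge12.5$. The corresponding indicators are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the alarm probability is below $0.1$.

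\emph{The family.} Let $b=\sqrt{1-10^{-4}}$. For $\theta\in\{\pm1\}^m$, put
\[
p(i,\sigma)=\frac{1+b\sigma\theta_i}{2m},\qquad q(i,\sigma)=\frac{1-b\sigma\theta_i}{2m}.
\]
The expected number of coincidences between the lists is $t^2(1-b^2)/(2m)<0.1$. So $F(K)\ge0.9$.

\emph{The lower bound.} Draw $\theta$ uniformly. Suppose that an algorithm uses $M$ samples and outputs a classifier with $r$ classes. Put $a_{i,B}=\Pi(B\mid i,+1)-\Pi(B\mid i,-1)$. Then $\sum_Ba_{i,B}^2\le\sum_B|a_{i,B}|\le2$ and
\[
\TV(p_\Pi,q_\Pi)=\frac b{2m}\sum_B\Big|\sum_i\theta_ia_{i,B}\Big| .
\]
The indices seen by the algorithm contribute at most $M/m$. Given the transcript, the other signs are independent and uniform. By Cauchy--Schwarz, they contribute at most $\sqrt{2rm}/(2m)$ in expectation. So
\[
\E\,\TV(p_\Pi,q_\Pi)\le M/m+\sqrt{r/m}.
\]

A violation of $(\epsilon,\delta)$-DP requires $\TV(p_\Pi,q_\Pi)>\delta$. For the R\'enyi claim, the ratio $p_\Pi/q_\Pi$ is at most $\Lambda=(1+b)/(1-b)$, so
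\[
e^{(\alpha-1)D_\alpha(p_\Pi\|q_\Pi)}\le1+\alpha\Lambda^{\alpha-1}\TV(p_\Pi,q_\Pi).
\]
In both cases a violation requires total variation above a positive constant that does not depend on $m$. Since $r=O(\sqrt m)$, success with probability $1/2$ forces $M=\Omega(m)=\Omega(n^2)$.
\end{proof}

\end{document}
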